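\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\title{Simultaneous Estimation of Quantum State Moments\\
with Optimal Sample Complexity and Order-Independent Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments $\Tr(\rho^2),\dots,\Tr(\rho^k)$ are basic probes of the spectrum of an
$m$-qubit state $\rho$. Shi et al.\ estimate all of them to additive error $\eps$ on
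$2m+1$ qubits, with depth $\cO(k)$ and $\cO(k\log k/\eps^2)$ copies. We show that their
circuit can be stopped after $(1+o(1))\log(1/\eps)/\log\log(1/\eps)$ controlled-SWAP
layers, however large $k$ is. At the same time, the number of copies can be lowered to
the optimal $\cO(k/\eps^2)$. The width is unchanged and the classical processing takes
polynomial time. For all sufficiently small $\eps$, the number of copies used in one
run exceeds by at most one the minimum needed by any protocol with
dimension-independent sample complexity. More precisely, measurements on $t<k$ copies
at a time have an accuracy threshold at $\eps=\Theta((2t)^{-t})$. Above it
$\cO(k/\eps^2)$ copies suffice, and below it $\Omega(2^{m/2})$ are necessary. This
determines, up to an absolute constant, a threshold left open by Ye, Liu and Deng. The
proof rests on a sharp and noise-stable inequality that bounds all higher power sums of
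a spectrum through its first $t$ power sums.
\end{abstract}

\section{Introduction}

The moments $p_j=\Tr(\rho^j)$ of a quantum state determine its integer R\'enyi and
Tsallis entropies. They are also the input to entanglement spectroscopy~\cite{Johri}
and the normalizing factors in virtual cooling~\cite{Cotler}. Such applications often
need the whole list $p_2,\dots,p_k$. The cost of obtaining it depends on the number of
qubits, the length of one coherent run, and the total number of copies of $\rho$.

The generalized SWAP test~\cite{Ekert} estimates one moment $p_k$ from $\cO(k/\eps^2)$
copies, and qubit reset makes its width independent of $k$~\cite{Yirka}. Chen, Wang, Yu
and Zhang~\cite{CWYZ} showed that $\cO(k\log k/\eps^2)$ copies suffice for the entire
list and that $\Omega(k/\eps^2)$ are necessary. Shi et al.~\cite[Theorem~1]{Shi} reached
the same upper bound with a chain of $k-1$ SWAP tests on $2m+1$ qubits. A recent
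extension to partial-transpose moments has the same linear depth and the same
logarithmic overhead~\cite{Huang}.

A second line of work asks how many copies must take part in one run. Shin, Lee, Lee and
Jeong~\cite{Shin} proposed measuring only the first $t$ moments and extrapolating with
the Newton--Girard identities. They bound the truncation error by $k/t!$, take
$t=\lfloor\log(2k/\eps)\rfloor$, and use $\widetilde{\cO}(k^2/\eps^2)$ copies. In the
other direction, Ye, Liu and Deng~\cite{YLD} proved that measurements on $t$ copies
need exponentially many samples to estimate $p_{t+1}$ once $\eps$ is a small multiple
of $(2t+2)^{-t}$. They asked for the location of the transition between the easy and
hard regimes~\cite[Section~1.3]{YLD}. The bounds $k/t!$ and $(2t+2)^{-t}$ differ by a
factor $k(2\e)^{t-o(t)}$. Moreover, the protocol with short runs pays quadratically in
$k$, while the protocols with nearly optimal sample complexity use at least $k$ copies
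per run.

We show that both resources can be optimized together, at width $2m+1$. Our results are
as follows.
\begin{itemize}
\item All of $p_2,\dots,p_k$ can be estimated to error $\eps$, with failure probability
$\delta$, from $\cO(k\log(1/\delta)/\eps^2)$ copies. This is optimal in all three
parameters. Each run uses $\min\{k,t_\eps\}$ copies, where
$t_\eps\sim\log(1/\eps)/\log\log(1/\eps)$. At fixed accuracy the depth is therefore
constant (Theorem~\ref{thm:main}).
\item If two spectra share their first $t$ moments, then every higher moment differs by
$\cO((2t)^{-t})$. The bound is sharp up to a constant, holds uniformly in the order and
the dimension, and is stable under noise (Theorem~\ref{thm:extra}).
\item The transition asked for in Ref.~\cite{YLD} occurs at $\eps=\Theta((2t)^{-t})$.
For small $\eps$, any protocol that uses two fewer copies per run than ours needs
$\Omega(2^{m/2})$ copies in total (Corollary~\ref{cor:threshold}).
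\end{itemize}

The circuit is a truncation of the one in Ref.~\cite{Shi}, and the idea of extrapolating
from low moments comes from Ref.~\cite{Shin}. The lower bounds are essentially those of
Refs.~\cite{CWYZ,YLD}. The new parts are the extrapolation inequality and the estimator,
which together meet both lower bounds.

\section{Preliminaries}

This section fixes the measurement model, the circuit and our description of spectra.
Throughout, $d=2^m$, logarithms are natural unless marked otherwise, and $C$ denotes an
absolute constant that may change from line to line. Numbered constants are absolute
and fixed.

\subsection{Protocols with Few Replicas}

A \emph{$t$-replica protocol} proceeds in runs. Each run performs an arbitrary joint
measurement on at most $t$ fresh copies of $\rho$. The measurement may depend on earlier
outcomes, but only classical information passes between runs. The sample complexity is
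the worst-case total number of copies.

\subsection{Sequential SWAP Tests with Qubit Reset}

Let $\cC_t$ be the following circuit from Ref.~\cite{Shi}. It acts on one ancilla and two
$m$-qubit registers $B_1,B_2$. Load $\rho$ into $B_1$. Then, for $i=1,\dots,t-1$:
\begin{enumerate}
\item reset the ancilla to $|+\rangle$, reset $B_2$, and load a fresh copy of $\rho$
into $B_2$;
\item swap $B_1$ and $B_2$, controlled on the ancilla;
\item measure the ancilla in the $X$ basis, obtaining $s_i\in\{\pm1\}$.
\end{enumerate}
As in Ref.~\cite{Shi}, depth is counted in such controlled-SWAP (CSWAP) layers. Thus
$\cC_t$ has width $2m+1$ and depth $t-1$, and it consumes $t$ copies. For circuits that
load one fresh copy per layer, a lower bound on the number of replicas is a lower bound
on depth. Wider circuits can be shallower~\cite{Quek}, but the replica bound applies to
them too.

\subsection{Spectra as Measures}

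A state with eigenvalues $\lambda_a$ defines the probability measure
$\mu_\rho=\sum_a\lambda_a\delta_{\lambda_a}$. For any probability measure $\mu$ on
$[0,1]$ put
\[
p_j(\mu)=\int y^{j-1}\,d\mu(y),
\]
so that $p_j(\mu_\rho)=\Tr(\rho^j)$. Fix $t\ge2$ and let $\tau=t^{-2}$. We call $\mu$
\emph{$t$-admissible} if it has finite support and $\mu(\{y\})/y$ is an integer for
every $y>\tau$. Every $\mu_\rho$ is $t$-admissible, since this ratio is the multiplicity
of $y$. Allowing fractional multiplicities below $\tau$ serves only to make the
classical computation efficient.

Write $\mathbf p(\mu)=(p_2(\mu),\dots,p_t(\mu))$. For vectors with entries in $[-1,1]$
we use the metric
\[
\dist(\mathbf a,\mathbf b)=\max\Bigl\{\max_{2\le i\le t}|a_i-b_i|,\
\bigl|\sqrt{1-a_t}-\sqrt{1-b_t}\bigr|\Bigr\}.
\]
The last term records that $p_t$ is measured more accurately when $\rho$ is nearly pure.

\section{Main Results}

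\subsection{Simultaneous moment estimation at order-independent depth}

\begin{theorem}[Optimal sample complexity with short runs]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and
$\eps,\delta\in(0,1/3]$, and set
\[
t_\eps=\min\{s\in\mathbb N:\ s\ge4,\ C_0(2s)^{-s}\le\eps\},\qquad t=\min\{k,t_\eps\}.
\]
For every $m$-qubit state $\rho$, independent runs of $\cC_t$, which has $2m+1$ qubits
and depth $t-1$, yield estimates of $\Tr(\rho^2),\dots,\Tr(\rho^k)$ that are all within
$\eps$ with probability at least $1-\delta$. The total number of copies is
\[
\cO\bigl(k\log(1/\delta)/\eps^2\bigr).
\]
The classical processing takes time polynomial in $k$, $1/\eps$ and $\log(1/\delta)$,
independently of $m$.
\end{theorem}

By its definition, $t_\eps=(1+o(1))\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$.
Algorithm~\ref{alg:main} gives the procedure, and Table~\ref{tab:compare} compares it
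with earlier methods. The proof, in Appendix~\ref{app:main}, combines the two
ingredients stated in the next two subsections.

\begin{algorithm}[ht]
\caption{Moment estimation from short runs.}\label{alg:main}
\KwData{$k$, $\eps$, $\delta$ and copies of $\rho$.}
\KwResult{Estimates of $\Tr(\rho^2),\dots,\Tr(\rho^k)$.}
Set $t=\min\{k,t_\eps\}$. Choose $\alpha=\Theta(\eps\sqrt{t/k})$ and
$n=\Theta(\log(1/\delta)/\alpha^2)$ as in Appendix~\ref{app:main}\;
Run $\cC_t$ independently $n$ times\;
For $2\le j\le t$, let $\hat p_j$ be the mean over the runs of $Z_j$ in
Eq.~\eqref{eq:Z}\;
Find a $t$-admissible $\nu$ of the form~\eqref{eq:form} with
$\dist(\mathbf p(\nu),\hat{\mathbf p})\le\alpha$, and report failure if there is none\;
Return $p_2(\nu),\dots,p_k(\nu)$, each computed to within $\eps/2$\;
\end{algorithm}

\begin{table}[ht]
\centering\small
\caption{Resources for estimating $p_2,\dots,p_k$ for arbitrary states, with joint
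success probability $2/3$. The lower bounds hold for small $\eps$. The bound on copies
per run concerns protocols whose sample complexity does not grow with $m$.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Qubits & Copies per run & Total copies\\
\midrule
Separate tests with reset~\cite{Yirka} & $\cO(m)$ & $k$ & $\cO(k^2\log k/\eps^2)$\\
Newton--Girard extrapolation~\cite{Shin} & $\cO(m\log(k/\eps))$ &
 $\lfloor\log(2k/\eps)\rfloor$ & $\widetilde\cO(k^2/\eps^2)$\\
Symmetrized observables~\cite{CWYZ} & not optimized & $\ge k$ & $\cO(k\log k/\eps^2)$\\
Sequential SWAP tests~\cite{Shi} & $2m+1$ & $k$ & $\cO(k\log k/\eps^2)$\\
\midrule
Theorem~\ref{thm:main} & $2m+1$ & $\min\{k,t_\eps\}$ & $\cO(k/\eps^2)$\\
Lower bounds & --- & $\min\{k,t_\eps\}-1$ & $\Omega(k/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharp extrapolation from low-order moments}

\begin{theorem}[Stable extrapolation]\label{thm:extra}
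There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge4$, and
let $\mu,\nu$ be $t$-admissible with
$\dist(\mathbf p(\mu),\mathbf p(\nu))\le\alpha\le1/8$. Then for every integer $j>t$,
\[
|p_j(\mu)-p_j(\nu)|\le C_1\Bigl((2t)^{-t}+\alpha\sqrt{j/t}\Bigr).
\]
\end{theorem}

Ye, Liu and Deng~\cite{YLD} used Chebyshev polynomials to construct two spectra whose
first $t$ moments agree and whose next moments differ by
$2(2t+2)^{-t}\ge(2/\e)(2t)^{-t}$. They expected this gap to be optimal. The case
$\alpha=0$ confirms this up to a constant factor, for all ranks and all higher orders.

The proof is in Appendix~\ref{app:extra}. For nearly pure states, $p_j$ is close to
$p_t^{j/t}$. Otherwise we consider the difference of the two eigenvalue counting
functions. This difference is integer valued, so each change of sign near a point $x$
costs spectral weight at least $2x$. The two spectra have total weight $2$. Hence any
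$t$ points at which the sign alternates have sum at most about $1$. On such points some
monic polynomial of degree $t-1$ has size about $(2t)^{1-t}$. Linear programming
duality, in the form familiar from Chebyshev systems~\cite{KS}, turns this observation
into the theorem.

\subsection{Low-order moments without a logarithmic overhead}

Ref.~\cite{Shi} estimates $p_j$ by the product of the first $j-1$ outcomes. For highly
mixed states these products are nearly independent signs, so their largest sampling
error grows with the number of moments. However, every window of $j-1$ consecutive
outcomes has mean $p_j$. We therefore use
\begin{equation}\label{eq:Z}
Z_j=\frac1{t-j+1}\sum_{a=1}^{t-j+1}s_as_{a+1}\cdots s_{a+j-2},\qquad 2\le j\le t.
\end{equation}
This averaging is in the spirit of the symmetrization in Ref.~\cite{CWYZ}, but it acts
only on the classical record.

\begin{proposition}[Window averages]\label{prop:window}
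Let $n\ge t\ge2$ and $\delta\in(0,1/3]$. Let $\hat p_j$ be the mean of $Z_j$ over $n$
independent runs of $\cC_t$. With probability at least $1-\delta$,
\[
\dist\bigl(\hat{\mathbf p},\mathbf p(\mu_\rho)\bigr)\le C_2\sqrt{\log(1/\delta)/n},
\]
where $C_2$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{app:window}.

\subsection{Optimality and the accuracy threshold}

Part (a) below is the bound of Ref.~\cite{CWYZ} with the usual dependence on $\delta$.
Part (b) is a version of the bound of Ref.~\cite{YLD}. Appendix~\ref{app:lower} proves
both in the form needed here.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$, $\eps\le1/40$ and $\delta\le1/3$. Estimating $\Tr(\rho^k)$ to
error $\eps$ with probability $1-\delta$ requires $\Omega(k\log(1/\delta)/\eps^2)$
copies, even with unrestricted measurements.
\item[(b)] Let $t\ge1$, $\eps<(2t+2)^{-t}$ and $d\ge(t+1)^2$. A $t$-replica protocol
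that estimates $\Tr(\rho^{t+1})$ to error $\eps$ with probability $2/3$ uses more than
$\sqrt d/40$ copies.
\end{enumerate}
\end{proposition}

\begin{corollary}[Accuracy threshold]\label{cor:threshold}
Consider estimating $p_2,\dots,p_k$ to error $\eps\le1/3$ with probability $2/3$.
\begin{enumerate}
\item[(a)] For $4\le t<k$, the sample complexity of $t$-replica protocols is
$\cO(k/\eps^2)$ if $\eps\ge C_0(2t)^{-t}$. It is $\Omega(2^{m/2})$ as $m\to\infty$ if
$\eps\le\e^{-1}(2t)^{-t}$.
\item[(b)] There is an absolute $\eps_0>0$ such that, for all $\eps\le\eps_0$ and all
$k$, every protocol with at most $\min\{k,t_\eps\}-2$ copies per run needs
$\Omega(2^{m/2})$ copies as $m\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}(b), since
$(1+1/t)^t<\e$. For (b), choose $\eps_0$ so that $\eps\le\eps_0$ implies $t_\eps\ge5$
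and $2(t_\eps-1)\ge C_0$. Put $s=t_\eps-2$. Minimality of $t_\eps$ gives
\[
\eps<C_0(2s+2)^{-s-1}\le(2s+2)^{-s}.
\]
Thus Proposition~\ref{prop:lower}(b) applies to every $t\le s$. If also $t<k$, then
$p_{t+1}$ is one of the requested moments.
\end{proof}

For $\eps>\eps_0$, the depth in Theorem~\ref{thm:main} is bounded by an absolute
constant.

\subsection{Polynomial functionals of a quantum state}

For $f(\rho)=\sum_{j=1}^k\beta_j\Tr(\rho^j)$ let $\|f\|_1=\sum_j|\beta_j|$. Applying
Theorem~\ref{thm:main} with accuracy $\eps/F$ and using the triangle inequality gives
the following.

\begin{corollary}[All polynomial functionals at once]\label{cor:poly}
Let $0<\eps\le F/3$ and $\delta\in(0,1/3]$. With probability at least $1-\delta$, one
data set estimates every $f(\rho)$ of degree at most $k$ with $\|f\|_1\le F$ to error
$\eps$. It is collected with $\cO(kF^2\log(1/\delta)/\eps^2)$ copies, $2m+1$ qubits and
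depth $\min\{k,t_{\eps/F}\}-1$.
\end{corollary}

For $n_f$ functionals, the corresponding bound in Ref.~\cite{Shi} has depth $\cO(k)$
and an extra factor $\log\min\{k,n_f\}$ in the number of copies.

\section{Conclusions and discussions}

Once $k$ exceeds $t_\eps$, the length of a coherent run in additive moment estimation is
set by the accuracy alone. Higher orders require only more repetitions. A chain of SWAP
tests on $2m+1$ qubits attains the optimal sample complexity, and for small $\eps$ its
runs are within one copy of the shortest possible.

These results concern noiseless circuits. We have not optimized the constants or the
exponent of the classical running time, and a simpler fitting procedure would be useful
in practice. Our argument uses the positivity of the spectrum and the integrality of
multiplicities. It does not cover $\Tr(O\rho^j)$ or partial-transpose moments, and it
would be interesting to find their thresholds.

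\appendix

\section{Details of proof techniques}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Theorem~\ref{thm:extra} and Proposition~\ref{prop:window}, which are proved
below.

\paragraph{Accuracy and number of copies.}
Put $C_0=4C_1$. Choose a rational $\alpha$ of bit length $\cO(\log(k/\eps))$ with
\[
\frac{\eps}{16C_1}\sqrt{t/k}\le\alpha\le\frac{\eps}{8C_1}\sqrt{t/k},
\]
and let $n=\max\{t,\lceil C_2^2\log(1/\delta)/\alpha^2\rceil\}$. Since $t\le k$ and
$t\le t_\eps=\cO(\log(1/\eps))$, the number of copies is
$nt=\cO(k\log(1/\delta)/\eps^2)$.

By Proposition~\ref{prop:window}, with probability at least $1-\delta$ we have
$\dist(\hat{\mathbf p},\mathbf p(\mu_\rho))\le\alpha$. Assume this event. Any $\nu$
accepted by Algorithm~\ref{alg:main} then satisfies
\[
\dist(\mathbf p(\nu),\mathbf p(\mu_\rho))\le2\alpha\le\eps/4<1/8 .
\]
This settles the orders $j\le t$. If $t<j\le k$, then $t=t_\eps\ge4$, and
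Theorem~\ref{thm:extra} gives
\[
|p_j(\nu)-\Tr(\rho^j)|\le C_1(2t)^{-t}+2C_1\alpha\sqrt{k/t}\le\eps/2 .
\]
Rounding adds at most $\eps/2$. It remains to show that a suitable $\nu$ exists and can
be found quickly.

\paragraph{A small family of candidates.}
Consider the probability measures
\begin{equation}\label{eq:form}
\nu=\sum_{a=1}^{t+2}n_ay_a\delta_{y_a}+\sum_{b=1}^{t}v_b\delta_{z_b},
\end{equation}
where $n_a\in\{0,\dots,t^2\}$, $y_a\in[\tau,1]$, $z_b\in[0,\tau]$ and $v_b\in[0,1]$.
All of them are $t$-admissible. We claim that one of them has
$\mathbf p(\nu)=\mathbf p(\mu_\rho)$.

There are $q<t^2$ eigenvalues above $\tau$. Among all vectors in $[\tau,1]^q$ with the
same first $t$ power sums as these eigenvalues, choose one that maximizes the $(t+1)$st
power sum. It has at most $t$ distinct entries in $(\tau,1)$. Otherwise the Jacobian of
the first $t+1$ power sums with respect to $t+1$ distinct interior entries would be a
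nonsingular rescaled Vandermonde matrix, and the inverse function theorem would
contradict maximality. Allowing for the two endpoints, we obtain the first sum in
Eq.~\eqref{eq:form}.

By Carath\'eodory's theorem for cones, the restriction of $\mu_\rho$ to $[0,\tau]$ can
be replaced by at most $t$ atoms with the same integrals of $1,y,\dots,y^{t-1}$. This
gives the second sum and proves the claim. Hence the algorithm does not fail on the
assumed event.

\paragraph{Running time.}
Enumerate the $t^{\cO(t)}$ choices of $(n_a)$. For each choice, the range conditions,
the normalization and the condition $\dist(\mathbf p(\nu),\hat{\mathbf p})\le\alpha$
form a system of $\cO(t)$ polynomial constraints of degree at most $t$. There are
$\cO(t)$ bounded real variables, including two for the square roots.

We use Renegar's theorem~\cite{Renegar}. For $s$ polynomial constraints of degree at
most $D\ge2$ on $[0,2]^v$, with rational coefficients of bit length at most $L$, it
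decides feasibility in $(sD)^{\cO(v)}L^{\cO(1)}$ bit operations. Within the same bound
it finds a point within $2^{-L}$ of a solution, if one exists.

The first $k$ moments of~\eqref{eq:form} are $\mathrm{poly}(k)$-Lipschitz in the
parameters. So $L=\cO(\log(nk/\eps))$ suffices to compute the moments of an exact
solution to within $\eps/2$. Finally, $t^{\cO(t)}\le\eps^{-\cO(1)}$ by minimality of
$t_\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:extra}}\label{app:extra}

We begin with an inequality for nonnegative points of given sum.

\begin{lemma}\label{lem:nodes}
Let $r\ge1$, and let $y_0,\dots,y_r\ge0$ be distinct with sum $S$. Then
\[
\sum_{i=0}^r\ \prod_{l\ne i}|y_i-y_l|^{-1}\ge(2r/S)^r .
\]
\end{lemma}

\begin{proof}
Let $b_i$ be the $i$th summand and $B=\sum_ib_i$. Give $y_i$ probability $b_i/B$, and
let $Q$ be the monic orthogonal polynomial of degree $r$ for this measure. Comparing
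leading coefficients in Lagrange interpolation gives
\[
1=\sum_i\frac{Q(y_i)}{\prod_{l\ne i}(y_i-y_l)}\le\sum_ib_i|Q(y_i)|\le B\|Q\|_2 .
\]
In the basis of orthonormal polynomials, multiplication by $y$ is a symmetric
tridiagonal matrix $J$ of size $r+1$. Its off-diagonal entries $a_1,\dots,a_r$ are
positive, and the three-term recurrence gives $\|Q\|_2=a_1\cdots a_r$. The eigenvalues
of $J$ are the $y_i$, so $J\succeq0$ and $\Tr J=S$. For $v=(1,-1,1,\dots)$ we get
\[
0\le v^{\mathsf T}Jv=S-2\sum_ia_i .
\]
The arithmetic--geometric mean inequality now gives $\|Q\|_2\le(S/2r)^r$.
\end{proof}

Fix $j>t$. Write $\Delta_i=p_i(\mu)-p_i(\nu)$ and $\theta=1-1/(8t)$.

\subsubsection*{Case 1: one of the measures has an atom above $\theta$}

By admissibility, an atom at $y>1/2$ has weight exactly $y$. So one measure has
$p_t\ge\theta^t\ge7/8$, and both have $p_t\ge3/4$. Put $a=j/t>1$. We will use
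\begin{equation}\label{eq:elem}
az^{a-1}(1-z)\le1-z^a\le1\qquad(0\le z\le1).
\end{equation}

Take either measure, and let $y=1-\eta$ be the largest point of its support. Since
$y^{t-1}\ge p_t\ge3/4$, we have $\eta\le\log(4/3)/(t-1)\le1/(2t)$. The other atoms have
total weight $\eta$. By admissibility they lie in
$[0,\max\{\eta,\tau\}]\subseteq[0,1/(2t)]$. Therefore
\[
0\le p_i-y^i\le\eta(2t)^{1-t}\le(2t)^{-t}\qquad(i\ge t).
\]
Also $1-p_t\ge1-y^{t-1}\ge(t-1)\eta y^{t-2}\ge t\eta/2$. For $\eta>0$, convexity and
Eq.~\eqref{eq:elem} give
\[
0\le p_t^a-y^j\le ap_t^{a-1}(p_t-y^t)\le\frac{\eta(2t)^{1-t}}{1-p_t}\le4(2t)^{-t}.
\]
Hence $|p_j-p_t^a|\le4(2t)^{-t}$, which also holds trivially for $\eta=0$.

The derivative of $u\mapsto(1-u^2)^a$ on $[0,1]$ has square
$4a^2u^2(1-u^2)^{2a-2}\le4a$, again by Eq.~\eqref{eq:elem}. Applying this with
$u=\sqrt{1-p_t}$ for the two measures gives
\[
|\Delta_j|\le8(2t)^{-t}+2\alpha\sqrt{j/t}.
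\]

\subsubsection*{Case 2: both measures are supported in $[0,\theta]$}

By symmetry it suffices to bound $\Delta_j$ from above. For $x>0$ define
\[
D(x)=\int_{(x,1]}\frac{d\mu(y)-d\nu(y)}{y}.
\]
This is a bounded right-continuous step function, and it is integer valued for
$x\ge\tau$. Let $\Omega=\{x>0:D(x)\ne0\}\subseteq(0,\theta)$. By Fubini's theorem,
\begin{equation}\label{eq:Delta}
\frac{\Delta_i}{i}=\int_\Omega xD(x)\,x^{i-2}\,dx\qquad(i\ge2).
\end{equation}
We may assume $\Omega\ne\emptyset$. Put $r=t-2$ and $w(x)=\e^{-rx/4}$.

\paragraph{Step 1: a finite linear program.}
The Richter--Tchakaloff theorem~\cite{BT} states that finitely many integrable
functions admit an exact quadrature with finitely many nodes in the domain and positive
weights. Choose such a quadrature for Lebesgue measure on $\Omega$, exact for $w$ and for
$D(x)x^{i-1}$, $2\le i\le j$. Call its node set $X_0$.

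Add $t$ distinct auxiliary points in $(0,\min X_0)$, each so small that
\begin{equation}\label{eq:aux}
\bigl(1+\max\{1,\sup|D|\}\bigr)x\le2\tau .
\end{equation}
Call the enlarged set $X$. Let $\widetilde D$ equal $D$ on $X_0$ and take alternating
values $\pm1$ on the auxiliary points. Set $g(x)=x\widetilde D(x)$, which is nonzero on
$X$. Minimize $\gamma\in\mathbb R$ over real polynomials $P$ of degree at most $t-2$,
subject to
\begin{equation}\label{eq:LP}
g(x)\bigl(x^{j-2}-P(x)\bigr)\le\gamma\,w(x)\qquad(x\in X).
\end{equation}
This program is feasible. Its dual has variables $z_x\ge0$ and the $t$ constraints
\[
\sum_xz_xw(x)=1,\qquad\sum_xz_xg(x)x^i=0\quad(0\le i\le t-2).
\]

A nonzero signed measure that annihilates all polynomials of degree at most $t-2$ has at
least $t$ support points. On exactly $t$ points $x_i$, the annihilating weights are the
multiples of $1/\omega'(x_i)$, where $\omega(x)=\prod_i(x-x_i)$. These weights alternate
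in sign. In particular the auxiliary points support a dual feasible solution, so both
optima are attained.

A basic optimal dual solution has at most $t$ support points. It therefore has exactly
$t$, say $x_1>\dots>x_t$, and $g$ alternates in sign on them. For an optimal pair
$(\gamma,P)$, complementary slackness gives
\begin{equation}\label{eq:slack}
x_i^{j-2}-P(x_i)=\gamma\,\frac{w(x_i)}{g(x_i)}\qquad(1\le i\le t).
\end{equation}

\paragraph{Step 2: alternation costs spectral weight.}
Put $D_0=0$ and $D_i=\max\{1,|\widetilde D(x_i)|\}$ for $1\le i\le t$. We claim that
\begin{equation}\label{eq:mass}
\sum_{i=1}^t(D_{i-1}+D_i)x_i\le2+2t\tau=2+2/t .
\end{equation}
Set $x_0=1$, so that $D(x_0)=0$. The points of $X_0$ form an initial segment of
$x_1,\dots,x_t$. For $x_i$ in this segment, alternation gives
\[
\bigl(|D(x_{i-1})|+|D(x_i)|\bigr)x_i=|D(x_i)-D(x_{i-1})|\,x_i
\le(\mu+\nu)\bigl((x_i,x_{i-1}]\bigr).
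\]
The intervals are disjoint, so these terms sum to at most $2$. At a point of $X_0$ that
is at least $\tau$, the value of $D$ is a nonzero integer. Replacing each $|D(x_l)|$ by
$D_l$ therefore affects only points below $\tau$, and it adds at most $2\tau$ to each
term. A term of Eq.~\eqref{eq:mass} with auxiliary $x_i$ is at most $2\tau$ by
Eq.~\eqref{eq:aux}. This proves the claim.

Let $u=\max_{1\le i\le t}D_ix_i\ge x_1$ and $S=x_2+\dots+x_t$. For every $l\ge1$, the
left side of Eq.~\eqref{eq:mass} is at least $x_1+2S+(D_l-1)x_l\ge2S+D_lx_l$. Hence
\begin{equation}\label{eq:S}
S\le1+1/t-u/2 .
\end{equation}
Since $t\ge4$, it follows that $S\le5/4$, $x_1+S\le2$ and $3x_2\le u+2S\le5/2$.

Let $h_a$ denote the complete homogeneous symmetric polynomial of degree $a$. We have
$x_1\le\theta$, $\theta\ge31/32$, and $x_i/\theta\le7/8$ for $i\ge2$. Using
$(1-z)^{-1}\le\e^{3z}$ on $[0,7/8]$, we obtain
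\begin{equation}\label{eq:h}
h_a(x_1,\dots,x_t)=\sum_{b=0}^ax_1^{a-b}h_b(x_2,\dots,x_t)
\le\theta^a\prod_{i\ge2}\Bigl(1-\frac{x_i}{\theta}\Bigr)^{-1}\le\e^4\theta^a .
\end{equation}

\paragraph{Step 3: the value of the program.}
Take the divided difference of order $t-1$ in Eq.~\eqref{eq:slack}. It annihilates $P$
and sends $x^{j-2}$ to $h_{j-t-1}$. Thus
\[
h_{j-t-1}(x_1,\dots,x_t)=\gamma\sum_{i=1}^t\frac{w(x_i)}{g(x_i)\,\omega'(x_i)} .
\]
The left side is positive, so $\gamma\ne0$. All terms of the sum have the same sign, so
we may drop the first when bounding its absolute value from below. For $i\ge2$ we have
$|g(x_i)|\le u$, $x_1-x_i\le u$ and $w(x_i)\ge\e^{-ru/4}$. Lemma~\ref{lem:nodes},
applied to the $r+1$ points $x_2,\dots,x_t$, and Eq.~\eqref{eq:h} give
\[
|\gamma|\le\e^4\theta^{j-t-1}\,u^2\e^{ru/4}\,(S/2r)^r .
\]
By Eq.~\eqref{eq:S}, $S^r\le\e^{1-ru/2}$. Moreover $u^2\e^{-ru/4}\le64/(\e r)^2$ and
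$r^{-2}(2r)^{-r}=4(2r)^{-t}\le64(2t)^{-t}$. Therefore
\begin{equation}\label{eq:gamma}
|\gamma|\le C\theta^{j-t-1}(2t)^{-t}.
\end{equation}

\paragraph{Step 4: the coefficients of $P$.}
By Eq.~\eqref{eq:slack}, $x^{j-2}-P(x)$ strictly alternates in sign on the $x_i$. So it
has zeros $\xi_i\in(x_{i+1},x_i)$ for $1\le i\le t-1$. Hence $P$ is the remainder of
$x^{j-2}$ on division by $\prod_i(x-\xi_i)$. With $e_b$ the elementary symmetric
polynomials, this says
\[
P(x)=x^{j-2}-\Bigl(\sum_{b=0}^{t-1}(-1)^be_b(\xi)\,x^{t-1-b}\Bigr)
\Bigl(\sum_{a=0}^{j-t-1}h_a(\xi)\,x^{j-t-1-a}\Bigr).
\]
Write $P(x)=\sum_{i=2}^tc_ix^{i-2}$. The terms contributing to $c_i$ have $a+b=j-i$, so
$b\ge t+1-i$ and $a\ge j-t-1-b$. Since $0<\xi_l<x_l$, we have $e_b(\xi)\le2^b/b!$ and
$h_a(\xi)\le\e^4\theta^a$. Using $2/\theta\le3$, we get
\[
|c_i|\le\e^4\theta^{j-t-1}\sum_{b\ge t+1-i}\frac{3^b}{b!}
\le\e^{10}\theta^{j-t-1}2^{-(t+1-i)} .
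\]
As $t/i\le t+1-i$, it follows that
\begin{equation}\label{eq:coef}
\sum_{i=2}^t\frac{|c_i|}{i}\le\frac Ct\,\theta^{j-t-1}.
\end{equation}

\paragraph{Step 5: conclusion.}
Sum Eq.~\eqref{eq:LP} over $X_0$ with the quadrature weights. By Eq.~\eqref{eq:Delta},
\[
\frac{\Delta_j}{j}-\sum_{i=2}^tc_i\frac{\Delta_i}{i}
\le\gamma\int_\Omega w(x)\,dx\le\frac{4|\gamma|}{r}.
\]
Now use Eqs.~\eqref{eq:gamma} and~\eqref{eq:coef}, together with $r\ge t/2$ and
$|\Delta_i|\le\alpha$ for $i\le t$. This gives
\[
\Delta_j\le C\,\frac jt\,\theta^{j-t-1}\bigl((2t)^{-t}+\alpha\bigr).
\]
With $b=j-t-1$ we have $(j/t)\theta^{b}\le5/4+(b/t)\e^{-b/(8t)}<5$. Since
$\sqrt{j/t}\ge1$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

Let $1-\eta$ be the largest eigenvalue of $\rho$. If $\eta=0$, all outcomes are $+1$ and
the estimates are exact. Assume $\eta>0$.

\paragraph{Correlations of the outcomes.}
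A layer with outcome $\pm1$ applies the projector $(I\pm\mathrm{SWAP})/2$ and then
discards $B_2$. On $B_1$ it acts as
\[
\sigma\mapsto\tfrac14\bigl(\sigma+\Tr(\sigma)\rho\pm(\sigma\rho+\rho\sigma)\bigr).
\]
The sum and difference of these two maps are
$\mathcal A(\sigma)=\frac12(\sigma+\Tr(\sigma)\rho)$ and
$\mathcal B(\sigma)=\frac12(\sigma\rho+\rho\sigma)$. For $I\subseteq\{1,\dots,t-1\}$ let
$s_I=\prod_{i\in I}s_i$. To compute $\E s_I$, start from $\rho$, apply $\mathcal B$ at
the layers in $I$ and $\mathcal A$ at the others, and take the trace.

Both maps preserve the cone of positive semidefinite operators commuting with $\rho$.
On this cone $\mathcal B(\sigma)=\rho\sigma$, which has trace at most
$(1-\eta)\Tr\sigma$. The map $\mathcal A$ preserves the trace and fixes $\rho$. Hence
\begin{equation}\label{eq:corr}
\E s_I\le\e^{-\eta|I|},\qquad\text{and}\qquad
\E s_I=p_{|I|+1}\ \text{ if $I$ is an interval}.
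\end{equation}
In particular $\E Z_j=p_j$ and $\Pr(s_i=-1)=(1-p_2)/2\le\eta$. A union bound gives
\begin{equation}\label{eq:sym}
\E|s_I-s_J|\le2\eta\,|I\triangle J| .
\end{equation}

\paragraph{Two second-moment bounds.}
Let $L=t-j+1$, and let $W_1,\dots,W_L$ be the window products in Eq.~\eqref{eq:Z}. The
windows of $W_a$ and $W_b$ have symmetric difference of size $2\min\{|a-b|,j-1\}$. By
Eq.~\eqref{eq:corr} and $\sum_{b\in\mathbb Z}\e^{-2\eta|b|}=\coth\eta\le2/\eta$,
\begin{equation}\label{eq:size}
\E Z_j^2\le\e^{-2\eta(j-1)}+\frac{2}{\eta L}\le\frac{3}{\eta\min\{j-1,\,t-j+1\}} .
\end{equation}

For $j<t$ let $Z_j'$ be the average of $W_1,\dots,W_{L-1}$. By Eq.~\eqref{eq:sym},
\[
\E|Z_j'-Z_{j+1}|\le2\eta,\qquad \E|Z_j-Z_j'|=\frac1L\,\E|W_L-Z_j'|\le4\eta .
\]
Summing over consecutive indices and using $|Z_j-Z_{l}|\le2$, we get
\begin{equation}\label{eq:incr}
\E(Z_j-Z_{l})^2\le12\eta\,|j-l| .
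\end{equation}

\paragraph{A covering bound independent of $t$ and $\rho$.}
Let $0<u\le1$. We split $Z_2,\dots,Z_t$ into classes of $L^2$ diameter at most $u$. By
Eq.~\eqref{eq:size}, the indices with $\min\{j-1,t-j+1\}\ge12/(\eta u^2)$ form one such
class. The other indices lie in two real intervals of length $12/(\eta u^2)$. Cut these
into pieces of length at most $u^2/(12\eta)$. By Eq.~\eqref{eq:incr}, each piece gives a
class. There are at most $1+2\lceil144u^{-4}\rceil\le300u^{-4}$ classes in all.

\paragraph{Chaining.}
We use the following consequence of Bernstein's inequality~\cite[Lemma~19.33]{vdV}.
Suppose $Y_1,\dots,Y_M$ are functions of one run with $|Y_a|\le2$ and
$\E Y_a^2\le u^2$. Then their means over $n$ independent runs satisfy
\[
\E\max_a|\overline Y_a-\E Y_a|\le
C\Bigl(u\sqrt{\frac{\log(2M)}{n}}+\frac{\log(2M)}{n}\Bigr).
\]
Let $R=\lceil\log_2t\rceil$. For $0\le\ell\le R$, let $\pi_\ell(j)$ be a fixed
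representative of the class of $j$ at scale $2^{-\ell}$. Set $\pi_{R+1}(j)=j$. Then
\[
Z_j=Z_{\pi_0(j)}+\sum_{\ell=1}^{R+1}\bigl(Z_{\pi_\ell(j)}-Z_{\pi_{\ell-1}(j)}\bigr).
\]
The term at level $\ell\ge0$ is bounded by $2$ and has $L^2$ norm at most
$3\cdot2^{-\ell}$. As $j$ varies, it ranges over at most $300^2\cdot256^{\ell}$ random
variables. At the last level this holds because $t\le2^R$. Therefore
\[
\E\max_j|\hat p_j-p_j|\le C\sum_{\ell=0}^{R+1}
\Bigl(2^{-\ell}\sqrt{\frac{\ell+1}{n}}+\frac{\ell+1}{n}\Bigr)\le\frac{C}{\sqrt n},
\]
where we used $(R+2)^2\le C\sqrt t\le C\sqrt n$. Changing one run changes the maximum
by at most $2/n$. By the bounded differences inequality, the maximum is at most
$C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta/2$.

\paragraph{The square-root term.}
Since $Z_t\in\{\pm1\}$, the number $\hat q=(1-\hat p_t)/2$ is a binomial frequency with
mean $q=(1-p_t)/2$. Put $\kappa=\log(4/\delta)/n$. By Bernstein's inequality,
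$|\hat q-q|\le\sqrt{2q\kappa}+\kappa$ with probability at least $1-\delta/2$.

If $q\ge\kappa$, use $|\sqrt{\hat q}-\sqrt q|\le|\hat q-q|/\sqrt q$. Otherwise use
$|\sqrt{\hat q}-\sqrt q|\le\sqrt{|\hat q-q|}$. In both cases
$|\sqrt{\hat q}-\sqrt q|\le3\sqrt\kappa$. A union bound over the two events completes
the proof. \qed

\section{Additional proofs: Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{Total number of copies}

Following Ref.~\cite{CWYZ}, take the states $\mathrm{diag}(1-\eta,\eta)$ with
$\eta_0=1/(8k)$ and $\eta_1=\eta_0+5\eps/k\le1/(4k)$. On $[0,1/(4k)]$ the function
$(1-\eta)^k+\eta^k$ has derivative at most $-k(3/4-1/8)$. So the two $k$th moments differ
by more than $2\eps$, and an estimator distinguishes the states with error at most
$\delta$.

The states commute, and their relative entropy is at most
$(\eta_1-\eta_0)^2/(\eta_0(1-\eta_0))\le C\eps^2/k$. By data processing, the number $N$
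of copies satisfies
\[
CN\eps^2/k\ge(1-2\delta)\log\frac{1-\delta}{\delta}=\Omega(\log(1/\delta)).
\]
This proves (a). \qed

\subsection{Number of copies per run}

We use the Chebyshev spectra, random ensembles and Gram--Schmidt rounding of
Ref.~\cite{YLD}. The one-sided likelihood argument goes back to Ref.~\cite{CCHL}.

\paragraph{The two spectra.}
Let $q=t+1$. For $c\in\{0,1\}$ define
\[
\lambda^{(c)}_a=\frac1q\Bigl(1+\cos\frac{(2a+c)\pi}{q}\Bigr),\qquad1\le a\le q .
\]
The function $(1+\cos\phi)^i$ is a trigonometric polynomial with top term
$2^{1-i}\cos(i\phi)$. Summing over $q$ equally spaced angles removes the frequencies
$1,\dots,q-1$. Thus both vectors are probability vectors with the same first $t$ power
sums. Their $q$th power sums differ by $2(2t+2)^{-t}>2\eps$.

\paragraph{Independent random directions.}
Let $g_1,\dots,g_q$ be independent standard complex Gaussian vectors in $\mathbb C^d$,
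and let $\psi_a=g_a/\|g_a\|$. For $\lambda=\lambda^{(c)}$ put
\[
\sigma=\sum_a\lambda_a\psi_a\psi_a^\dagger,\qquad
\tilde\sigma=\frac1d\sum_a\lambda_ag_ag_a^\dagger .
\]
By Wick's formula, with $U_\pi$ the permutation operators,
\[
\Gamma_s:=\E\,\tilde\sigma^{\otimes s}
=d^{-s}\sum_{\pi\in S_s}U_\pi\prod_{\text{cycles }\zeta\text{ of }\pi}
\Bigl(\sum_a\lambda_a^{|\zeta|}\Bigr).
\]
For $s\le t$ this operator does not depend on $c$, and $\Tr\Gamma_s\ge1$.

Consider a protocol with at most $N$ copies, and fix its internal randomness. Fix a
transcript, with POVM elements $M_l$ acting on $t_l\le t$ copies. For continuous
outcomes, read probabilities as densities.

Bombieri's inequality~\cite{BBEM}, in Gaussian form, states that
$\E|f_1f_2|^2\ge\E|f_1|^2\,\E|f_2|^2$ for homogeneous holomorphic polynomials in
independent standard complex Gaussians. Each $\Tr(M_l\tilde\sigma^{\otimes t_l})$ is a
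sum of squared moduli of such polynomials. Hence
\[
\E\prod_l\Tr(M_l\tilde\sigma^{\otimes t_l})\ge\prod_l\Tr(M_l\Gamma_{t_l}).
\]
Expand the left side over the labels $a$ of all copies. A term in which label $a$ occurs
$N_a$ times equals the corresponding nonnegative term for $\sigma$, multiplied by
$\prod_a(\|g_a\|^2/d)^{N_a}$. This factor is independent of the $\psi_a$ and has mean
$\prod_a\prod_{0\le i<N_a}(1+i/d)\le\e^{N^2/(2d)}$. So for both values of $c$, the
transcript has probability at least
\[
\e^{-N^2/(2d)}\prod_l\frac{\Tr(M_l\Gamma_{t_l})}{\Tr\Gamma_{t_l}} .
\]
The product is a probability distribution on transcripts that does not depend on $c$.
The two transcript distributions are therefore within $N^2/(2d)$ in total variation.

\paragraph{Exact spectra.}
Apply Gram--Schmidt to $\psi_1,\dots,\psi_q$ to get orthonormal vectors $\phi_a$. The
state $\rho=\sum_a\lambda_a\phi_a\phi_a^\dagger$ has spectrum $\lambda$, padded with
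zeros. Also $\E(1-|\langle\psi_a,\phi_a\rangle|^2)=(a-1)/d\le t/d$. The pure states
$\bigotimes_l\psi_{a_l}$ and $\bigotimes_l\phi_{a_l}$ have trace distance at most
$\bigl(\sum_l(1-|\langle\psi_{a_l},\phi_{a_l}\rangle|^2)\bigr)^{1/2}$. By convexity and
Jensen's inequality, $\E\rho^{\otimes N}$ and $\E\sigma^{\otimes N}$ have trace distance
at most $\sqrt{Nt/d}$.

An estimator of $\Tr(\rho^{t+1})$ identifies $c$ with probability at least $2/3$, so
\[
\frac13\le\frac{N^2}{2d}+2\sqrt{\frac{Nt}{d}} .
\]
If $N\le\sqrt d/40$, then $t\le\sqrt d$ makes the right side at most
$1/3200+2/\sqrt{40}<1/3$. This proves (b). \qed

\end{document}
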